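\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mean}[1]{\overline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{A short proof that the $n$-dimensional ribosome flow model
has no gain of entrainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ribosome flow model (RFM) describes particles moving in one direction
through $n$ sites. When driven by positive, continuous, jointly periodic
transition rates, it settles on a periodic solution. A gain of
entrainment (GOE) occurs if the average production rate along this
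solution exceeds the one obtained by freezing each rate at its average.
Ofir, Kriecherbauer, Gr\"une and Margaliot ruled out a GOE under each of
six structural conditions. Massas and Margaliot later removed these
conditions by means of a weighted dissipation identity for the whole chain.
We give a short proof of the unrestricted result, and hence of all six
cases. The idea is to average each density against the flow through its
site, rather than against time. Jensen's inequality on a single link of
the chain then gives the theorem. The known characterization of equality
follows in a few more lines.
\end{abstract}

\section{Introduction}

In the totally asymmetric simple exclusion process, particles jump at
random along a lattice, always in the same direction and only to vacant
sites~\cite{BE}. Its mean-field approximation, the ribosome flow
model~(RFM), is a system of $n$ nonlinear ODEs that is used to describe
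mRNA translation~\cite{RFM}. The particles are ribosomes, and the flow out
of the last site is the protein production rate.

Translation is subject to periodic influences such as the cell cycle. If
the transition rates in the RFM are positive, continuous and $T$-periodic,
then the model \emph{entrains}: all its solutions approach one $T$-periodic
solution~\cite{MST}. Let $R_P$ be the average production rate along this
solution, and let $R_C$ be the steady-state production rate when every
transition rate is replaced by its average. There is a \emph{gain of
entrainment}~(GOE) if $R_P>R_C$. The obstacle to deciding whether this can
happen is that there is, in general, no formula for the periodic solution.

The first no-GOE results concerned very short
chains~\cite{SAMS,Katriel,AMS}. Ofir, Kriecherbauer, Gr\"une and
Margaliot~\cite[Theorem~1]{OKGM} treated arbitrary~$n$. They showed that
there is no GOE in six cases, in which certain rates are constant or
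proportional in pairs, and conjectured that no such condition is needed.
Katz et al.~\cite{KKGM} showed that the gain vanishes to first order in
the amplitude of the forcing.

The conjecture was proved by Massas and Margaliot~\cite{MM}, who also
determined when $R_P=R_C$. They expand the flows around the equilibrium,
construct a sequence of weights recursively, and use telescoping sums and
a quadratic energy function to write $R_C-R_P$ as a weighted sum of
averaged cubic terms. They then show that each term is nonnegative.
Zhou~\cite[Section~3]{Zhou} derives this identity more briefly and extends
it to nonlinear exclusion laws. His is the shortest earlier proof that we
know of. It too uses the expansion, the weights, a telescoping identity,
the energy function and a sign analysis of the resulting terms.

Here we prove the same result for the RFM without any of these
constructions. Let $a_i$ be the average density that particles see at
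site~$i$. By periodicity, it does not matter whether they look when
entering or when leaving. Jensen's inequality shows that the averaged
rates, acting on the profile~$a$, produce a flow of at least $R_P$ on
\emph{every} link. On a link where $a$ crosses the equilibrium profile from
below, this flow is at most~$R_C$. Thus $R_P\le R_C$.

The statements proved below are known, and the contribution is the proof.
Averaging the derivatives of the densities and of their squares is an idea
taken from~\cite{OKGM}. Remarks~\ref{rem:queue} and~\ref{rem:compare}
describe the other connections with earlier work.

Section~\ref{sec:pre} sets up the model and the problem,
Section~\ref{sec:main} contains the theorem and its proof, and
Section~\ref{sec:disc} discusses which properties of the RFM the proof
uses.

\section{Preliminaries}\label{sec:pre}

We use the notation of~\cite{OKGM}. In particular,
$\mean{f}:=\frac1T\int_0^T f(t)\diff t$ for a $T$-periodic function~$f$.

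\subsection{The Ribosome Flow Model}

The state variable $x_i\in[0,1]$ is the density at site~$i$, and $u_i(t)$
is the transition rate on link~$i$, which leads from site~$i$ to
site~$i+1$. The dynamics is
\begin{equation}\label{eq:rfm}
 \dot x_i=u_{i-1}x_{i-1}(1-x_i)-u_ix_i(1-x_{i+1}),\qquad i=1,\dots,n,
\end{equation}
with $x_0\equiv1$ and $x_{n+1}\equiv0$. Thus link~$0$ is the entrance and
link~$n$ is the exit.

We take $u_0,\dots,u_n$ to be positive, continuous and $T$-periodic (for
discontinuous rates see Remark~\ref{rem:reg}). Two standard facts are
needed to define the GOE. First, \eqref{eq:rfm} has exactly one
$T$-periodic solution $\gamma$ in $[0,1]^n$. It takes values in $(0,1)^n$
and attracts all solutions in $[0,1]^n$~\cite{MST}. Second, the RFM with
the constant rates $\mean{u}_0,\dots,\mean{u}_n$ has exactly one
equilibrium $e$ in $[0,1]^n$, and $e\in(0,1)^n$~\cite{MT}. We set
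$\gamma_0=e_0=1$ and $\gamma_{n+1}=e_{n+1}=0$.

\subsection{Gain of Entrainment in the RFM}

The production rates for periodic and for constant transition rates are
\[
 R_P:=\mean{u_n\gamma_n},\qquad R_C:=\mean{u}_ne_n ,
\]
and a GOE means that $R_P>R_C$. At the equilibrium all the links carry the
same flow, so
\begin{equation}\label{eq:eq}
 R_C=\mean{u}_i\,e_i(1-e_{i+1}),\qquad i=0,\dots,n.
\end{equation}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $T>0$, and let the rates $u_0,\dots,u_n$
in~\eqref{eq:rfm} be positive, continuous and $T$-periodic. Then
$R_P\le R_C$, that is, there is no GOE.
\end{theorem}

This is the form of the result obtained in~\cite{MM}. The main theorem
of~\cite{OKGM} is the same conclusion under any one of the following
additional hypotheses, so Theorem~\ref{thm:main} contains it.
\begin{enumerate}[(I)]
\item $n$ is odd and $u_i/u_{i+1}$ is constant for $i=1,3,\dots,n-2$.
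\item $n$ is even and $u_i/u_{i+1}$ is constant for $i=0,2,\dots,n-2$.
\item $n$ is even and $u_i/u_{i+1}$ is constant for $i=1,3,\dots,n-1$.
\item $n$ is odd and $u_1,\dots,u_{n-1}$ are constant.
\item $n$ is even and $u_0,\dots,u_{n-1}$ are constant.
\item $n$ is even and $u_1,\dots,u_n$ are constant.
\end{enumerate}

The proof rests on one auxiliary result, which says that $R_P$ satisfies
the steady-state equations~\eqref{eq:eq} as inequalities.

\begin{proposition}\label{prop:link}
Under the hypotheses of Theorem~\ref{thm:main}, there are
$a_1,\dots,a_n\in(0,1)$ such that, with $a_0:=1$ and $a_{n+1}:=0$,
\begin{equation}\label{eq:link}
 R_P\le \mean{u}_i\,a_i(1-a_{i+1}),\qquad i=0,\dots,n.
\end{equation}
If equality holds for an index $i$, then $\gamma_i\equiv a_i$.
\end{proposition}

\begin{proof}
Let $q_i:=u_i\gamma_i(1-\gamma_{i+1})>0$ be the flow on link~$i$, so that
$\dot\gamma_i=q_{i-1}-q_i$ for $i=1,\dots,n$. Since $\dot\gamma_i$ has
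average zero, $\mean{q}_0=\dots=\mean{q}_n=R_P$. Hence
\[
 \E_i[f]:=\mean{q_if}\,/\,R_P,\qquad i=0,\dots,n,
\]
is the expectation of $f$ for a positive probability density on $[0,T]$.
Since $(q_{i-1}-q_i)\gamma_i=\frac{d}{dt}(\gamma_i^2/2)$ also has average
zero, we may define
\begin{equation}\label{eq:a}
 a_i:=\E_{i-1}[\gamma_i]=\E_i[\gamma_i]\in(0,1),\qquad i=1,\dots,n.
\end{equation}
Then $\E_i[\gamma_i]=a_i$ and $\E_i[\gamma_{i+1}]=a_{i+1}$ for all
$i=0,\dots,n$. The function $1/(rs)=\exp(-\log r-\log s)$ is strictly
convex on $r,s>0$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \frac{\mean{u}_i}{R_P}
 =\E_i\!\left[\frac{1}{\gamma_i(1-\gamma_{i+1})}\right]
 \ge\frac{1}{a_i(1-a_{i+1})},
\end{equation}
with equality only if $(\gamma_i,\gamma_{i+1})\equiv(a_i,a_{i+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $a_0=e_0$, there is a largest $k\in\{0,\dots,n\}$ with $a_k\le e_k$.
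Then $a_{k+1}\ge e_{k+1}$, by maximality if $k<n$ and because both sides
vanish if $k=n$. By~\eqref{eq:link} and~\eqref{eq:eq},
\[
 R_P\le\mean{u}_k\,a_k(1-a_{k+1})\le\mean{u}_k\,e_k(1-e_{k+1})=R_C.
 \qedhere
\]
\end{proof}

Using~\eqref{eq:link} on all the links settles the case of equality, first
obtained in~\cite[Proposition~9]{MM}.

\begin{corollary}\label{cor:eq}
Under the hypotheses of Theorem~\ref{thm:main}, $R_P=R_C$ if and only if
\begin{equation}\label{eq:common}
 u_0(t)/\mean{u}_0=\dots=u_n(t)/\mean{u}_n\quad\text{for all }t.
\end{equation}
In this case $\gamma\equiv e$.
\end{corollary}

\begin{proof}
Suppose that $R_P=R_C$. By~\eqref{eq:eq} and~\eqref{eq:link},
\[
 e_i(1-e_{i+1})\le a_i(1-a_{i+1}),\qquad i=0,\dots,n,
\]
and all four factors are positive. So $a_i\le e_i$ implies
$a_{i+1}\le e_{i+1}$, and $a_{i+1}\ge e_{i+1}$ implies $a_i\ge e_i$.
Induction forward from $a_0=e_0$ and backward from $a_{n+1}=e_{n+1}$ gives
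$a=e$. Thus \eqref{eq:link} is an equality for every~$i$, and
$\gamma\equiv e$ by Proposition~\ref{prop:link}. Now $\dot\gamma=0$ gives
$q_0=\dots=q_n$, while \eqref{eq:eq} gives $q_i=R_Cu_i/\mean{u}_i$. This
proves~\eqref{eq:common}.

Conversely, if \eqref{eq:common} holds, then $x\equiv e$
solves~\eqref{eq:rfm}, by~\eqref{eq:eq}. The periodic solution is unique,
so $\gamma\equiv e$ and $R_P=\mean{u}_ne_n=R_C$.
\end{proof}

In particular, $R_P<R_C$ as soon as one density $\gamma_i$ is not constant.
Corollary~\ref{cor:eq} therefore also covers the two corollaries
in~\cite{OKGM}, on equality for $n=1$ and on strict inequality for
non-degenerate periodic solutions.

\begin{remark}\label{rem:reg}
Continuity of the rates was assumed only in order to quote~\cite{MST}. The
proofs of Proposition~\ref{prop:link} and Theorem~\ref{thm:main} apply
unchanged to positive $T$-periodic rates that are integrable over a period,
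and to any absolutely continuous $T$-periodic solution with values
in~$(0,1)^n$.
\end{remark}

\begin{remark}\label{rem:queue}
Eq.~\eqref{eq:a} says that particles entering site~$i$ and particles
leaving it see the same average density there. This is a fluid analogue of
a classical level-crossing fact in queueing theory: customers who arrive
and depart one at a time find, in the long run, the same distribution of
queue lengths as they leave behind (see, e.g.,~\cite{ES}).
\end{remark}

\begin{remark}\label{rem:compare}
The polynomial inequality established in~\cite[Lemma~8]{MM} is
$rs(3-r-s)\le1$, with $r=\gamma_i/e_i$ and
$s=(1-\gamma_{i+1})/(1-e_{i+1})$. It can be read as saying that $1/(rs)$
lies above its tangent plane at $(1,1)$, so the same convexity underlies
both proofs. The difference is the point of tangency. The tangent at~$e$
leaves linear terms, and the weights and the energy function
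in~\cite{MM,Zhou} serve to cancel these along the chain.
In~\eqref{eq:jensen} the tangent is taken at~$a$, where the linear terms
average to zero on each link separately. What remains is a comparison of
two lists of numbers. That last step is akin to the sign-chasing argument
in~\cite{OKGM}, and to the monotonicity proof that the equilibrium is
unique (see, e.g.,~\cite[Theorem~2.2]{Zhou}).
\end{remark}

The following example illustrates the proof, and shows that
\eqref{eq:link} can fail if $a_i$ is replaced by the time
average~$\mean{\gamma}_i$.

\begin{example}
Let $n=1$ and $T=2\pi$, and take the positive rates
\[
 u_0(t)=\frac{(2+\sin t)^2+\cos t}{2-\sin t},\qquad u_1(t)=2+\sin t .
\]
Substitution in~\eqref{eq:rfm} shows that $\gamma_1=(2+\sin t)/4$. Thus
$q_1=(2+\sin t)^2/4$ and $R_P=9/8$, which is larger than
$\mean{u}_1\,\mean{\gamma}_1=1$. The flow-weighted density is
$a_1=\mean{q_1\gamma_1}/R_P=11/18\approx0.6111$. Since
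$\mean{u}_0=16/\sqrt3-6$ and $\mean{u}_1=2$, the equilibrium is
$e_1=\mean{u}_0/(\mean{u}_0+2)\approx0.6181$. The proof therefore selects
$k=1$, and reads
\[
 R_P=9/8\ \le\ \mean{u}_1a_1=11/9\ \le\ \mean{u}_1e_1=R_C\approx1.2363 .
\]
\end{example}

\section{Discussion}\label{sec:disc}

The proof uses three properties of the RFM. Conservation of particles
gives~\eqref{eq:a}. The rate needed per unit of flow is a convex function
of the two adjacent densities, and this gives~\eqref{eq:jensen}. The flow
increases with the upstream density and decreases with the downstream one,
and this gives the comparison on link~$k$.

The argument thus applies to other flow laws. Let the flow on link~$i$ be
$u_i\phi_i(x_i,x_{i+1})$, where on $(0,1]\times[0,1)$ the function $\phi_i$
is continuous, positive, nondecreasing in its first argument and
nonincreasing in its second, and $1/\phi_i$ is convex. Suppose that the
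rates are as in Theorem~\ref{thm:main}, that $\gamma$ is a $T$-periodic
solution in $(0,1)^n$ with average flow~$R_P$, and that the averaged system
has an equilibrium $e\in(0,1)^n$ with flow~$R_C$. Define $a$ and $k$ as
before. Jensen's inequality for $1/\phi_k$ and monotonicity give
\[
 R_P\le\mean{u}_k\,\phi_k(a_k,a_{k+1})
    \le\mean{u}_k\,\phi_k(e_k,e_{k+1})=R_C .
\]
For instance, let $\phi_i(x,y)=xh(y)$, where $h$ is continuous, positive
and nonincreasing on $[0,1)$, and $W:=h^{-1/2}$ is convex. Then
$1/\phi_i=W(y)^2/x$ is convex, because $w^2/x$ is jointly convex and
increasing in $w$ for $w,x>0$. This recovers the inequality in Zhou's
criterion for nonlinear exclusion~\cite[Theorem~3.5]{Zhou}.

Finally, Proposition~\ref{prop:link} explains why periodic operation cannot
help in the RFM. The profile $a$ is an equilibrium, with production rate
exactly~$R_P$, for the constant rates $R_P/\bigl(a_i(1-a_{i+1})\bigr)$.
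By~\eqref{eq:link}, these rates do not exceed the averages~$\mean{u}_i$.
The average output of any periodic regime can therefore be produced at
steady state, with no larger average rate on any link.

\end{document}
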